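# Uniform Error Bounds for a Deterministic Partition Function Approximation in Attractive Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge Count Search (ECS), due to Pu, Choi, Hwang and Amir, approximates the log partition function of an Exponential Random Graph Model (ERGM) on $n$ nodes by a one-dimensional search. We prove that its error is at most $Cn^{4/3}$ for every attractive ERGM, where $C$ is an absolute constant. There is no restriction on the number of features, their sizes or the magnitudes of the coefficients, and the coefficients may have mixed signs. For a subclass containing all models with non-negative interaction coefficients, the error is at most $n\ln n$, which is optimal up to the logarithm. The best earlier general bound we know of has order $n^{3/2}$ and grows with the coefficients and the features.

## 1 Introduction

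ERGMs describe a network through subgraph statistics such as the densities of edges, stars and triangles. Fitting one requires comparing log partition functions across a parameter space that is usually unbounded. Some standard features, such as alternating $k$-stars, also involve subgraphs as large as the network. A guarantee for learning should therefore be uniform in the model.

Pu *et al.* [2015] proposed the ECS approximation for coefficients of arbitrary sign. Their convergence argument keeps the coefficients of the subgraph densities fixed as $n\to\infty$. They also observe that coefficients of order $n^2$ are the relevant ones, and at that scale their evidence is experimental. Chatterjee and Diaconis [2013] give an error of $o(n^2)$ at that scale, for fixed features with non-negative interaction coefficients. Later mean-field bounds reach order $n^{3/2}$, multiplied by a factor that depends on the features and grows with the coefficients [Eldan, 2018; Augeri, 2021].

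In this paper we remove all dependence on the model, and lower the exponent, under one qualitative condition. A model is *attractive* if adding an edge never lowers the conditional probability of another edge. We prove that every attractive model satisfies

$$0\le \ln Z-\mathrm{ECS}\le Cn^{4/3}.$$

For models built from non-negative combinations of subgraph densities of the graph and of its complement, with an arbitrary edge term, we improve the bound to $n\ln n$. Both results apply to sparse models, at phase transitions, and to features that span all the nodes.

The main idea is that one spare node can imitate any single added edge, even an edge chosen adversarially. This forces the conditional log-odds of an edge to concentrate, with no smoothness assumption on the features.

The results do not cover the whole coefficient space, and no such result is possible: without attractiveness the error of ECS can have order $n^2$.

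Section 2 sets up the models, and Section 3 states the lemmas and theorems. Section 4 examines their limits, Section 5 discusses related work, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Background

Let $n\ge7$, let $E$ be the set of node pairs, and put $N=|E|=\binom n2$. A graph is a set $x\subseteq E$, with indicators $x_i$ and complement $x^c$. An ERGM is a distribution

$$\mu(x)=e^{f(x)}/Z(f),\qquad Z(f)=\sum_{x\subseteq E}e^{f(x)},$$

where the real function $f$ is *invariant* under relabeling the nodes.

For a graph $L$ on at most $n$ nodes, the density $\phi_L(x)$ is the fraction of the copies of $L$ in $K_n$ that lie in $x$. By Möbius inversion, every invariant $f$ has the form $\text{const}+\sum_L\theta_L\phi_L$.

Write $\mathbb P_p$ and $\mathbb E_p$ for probability and expectation in $G(n,p)$. Let $H$ be the binary entropy, $D(r\|p)$ the binary relative entropy, and $\sigma(t)=1/(1+e^{-t})$. Define

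$$\Phi_f(p)=\mathbb E_pf+NH(p),\qquad M(f)=\max_{0\le p\le1}\Phi_f(p),\qquad \mathrm{ECS}(f)=\max_{u\in\{0,\dots,N\}}\Phi_f(u/N).$$

If $L$ has $s$ edges, then $\mathbb E_p\phi_L=p^s$. So $\mathrm{ECS}(f)$ is exactly Eq. (10) of [Pu *et al.*, 2015], and it takes $N+1$ evaluations of an explicit function. Also,

$$\ln Z(f)-\Phi_f(p)=\mathrm{KL}\big(G(n,p)\,\|\,\mu\big)\ge0. \tag{1}$$

We call an invariant $f$, and its distribution $\mu$, **attractive** if $f$ is supermodular:

$$f(x\cup x')+f(x\cap x')\ge f(x)+f(x').$$

Equivalently, each *change statistic* $Y_i(x)=f(x\cup\{i\})-f(x\setminus\{i\})$ is non-decreasing in $x$.

We say that $f$ has **positive type** if

$$f(x)=c+h|x|+\sum_L\alpha_L\phi_L(x)+\sum_L\beta_L\phi_L(x^c),\qquad c,h\in\mathbb R,\quad \alpha_L,\beta_L\ge0 .$$

Such an $f$ is attractive. Both classes are closed under replacing $f(x)$ by $f(x^c)$.

**Example:** Consider the triad model, with weight $a$ per 2-star and $b$ per triangle. It is attractive exactly when $a\ge0$ and $a+b\ge0$. It then has positive type, even if $b<0$, because

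$$\#\text{triangles}(x)+\#\text{triangles}(x^c)=\tbinom n3-(n-2)|x|+\#\text{2-stars}(x).$$

The alternating $k$-star statistic with parameter $\omega>1$ equals $\omega^2\sum_v(1-1/\omega)^{\deg v}$ plus an affine function of $|x|$. It also has positive type, since $(1-1/\omega)^{\deg v}$ is the probability that a random star at $v$ lies in $x^c$. Other attractive statistics include sums of a convex function of the degrees, the number of connected components, and minus the rank in any invariant matroid on $E$.

We use three standard facts.

**(F1)** If $\ln\mu$ is supermodular, any two increasing events are non-negatively correlated, as are any two decreasing events [Fortuin *et al.*, 1971]. This also holds after conditioning on the values of some coordinates.

**(F2)** Summing a positive log-supermodular function on $\{0,1\}^m$ over some coordinates gives a log-supermodular function [Karlin and Rinott, 1980].

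**(F3)** If $b$ is invariant and supermodular with $b(\emptyset)=0$, then for all $B\subseteq E$ and $i\in E$,
$$|B|\,b(\{i\})\le b(B)\le |B|\,b(E)/N .$$

The first inequality in (F3) is superadditivity. For the second, order $E$ and let $w_j$ be the increment of $b$ when $j$ is added to all its predecessors. Then $b(B)\le\sum_{j\in B}w_j$, and we average over the relabelings of $B$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3 Approximating Log Partition Functions of Attractive Models

We first replace the search over edge counts by a search over densities. We then develop one tool for general attractive models and another for models of positive type.

### 3.1 From Edge Counts to Edge Densities

Put $Y=Y_{\{1,2\}}$ and $\bar Y(r)=\mathbb E_rY$. By invariance, $\frac{d}{dr}\mathbb E_rf=N\bar Y(r)$. So $\mathbb E_rf$ is convex in $r$ when $f$ is attractive, which makes rounding inexpensive.

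**Lemma 1.** *If $f$ is attractive, then $M(f)-1\le\mathrm{ECS}(f)\le M(f)\le\ln Z(f)$.*

### 3.2 Concentration of the Change Statistic

If $Y$ were constant, the model would be an Erdős–Rényi graph and $M(f)$ would equal $\ln Z(f)$. To show that $Y$ is nearly constant, we start from a form of the inequality of Margulis [1974].

**Lemma 2.** *Let $A$ be an increasing event on finitely many independent Bernoulli variables of mean $\sigma(t)$, and let $a(t)$ be its probability. Let $\partial A$ be the set of points outside $A$ that enter $A$ when some single coordinate is raised. Then*
$$a(t)^2(1-a(t))^2\le \mathbb P(\partial A)\,a'(t).$$

We bound the boundary term using node $n$ as a spare. Let $S$ be the set of the $n-1$ pairs containing node $n$, and define
$$J(r)=\mathbb E_r\big[f(x\cup S)-f(x\setminus S)\big].$$

**Lemma 3.** *Let $f$ be attractive. Then $J$ is non-decreasing. If $r=\sigma(t_0)$ and $r'=\sigma(t_0+g)$ with $0<g\le1/2$, then*
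$$\max\Big\{\mathbb E_r\big(Y-\bar Y(r')\big)_+,\ \mathbb E_{r'}\big(\bar Y(r)-Y\big)_+\Big\}\le \frac{C\,\big(J(r')-J(r)\big)}{g^2n^2\,r(1-r)} .$$

In general, $\bar Y$ and $J$ can vary arbitrarily fast. Near a maximizer of $\Phi_f$, however, the entropy controls both. This is why the magnitudes of the coefficients drop out.

**Lemma 4.** *Let $f$ be attractive and let $p$ maximize $\Phi_f$. Then $0<p<1$. With $q=1-p$ and $y=\ln(p/q)$, we have $\bar Y(p)=y$, and:*

*(a) $|\bar Y(\sigma(y\pm g))-y|\le6g$ for $0<g\le1/2$;*

*(b) $\bar Y(r)-y\le \ln(1/p)/(1-r)$ for $0<r<1$;*

*(c) for $0<r<1$,*
$$(1-r)\big(\bar Y(r)-y\big)-\ln\frac1q\ \le\ \frac{J(r)}{n-1}-y\ \le\ r\big(\bar Y(r)-y\big)+\ln\frac1p .$$

We measure the fluctuation of $Y$ by
$$\kappa=\mathbb E_p\big[pe^{-Y}+qe^{Y}\big]-1. \tag{2}$$
As shown in Appendix A.7, $N\kappa$ is the rate at which $\ln Z-M$ decreases when the edges are exposed to independent noise.

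**Lemma 5.** *Let $n$ exceed a suitable absolute constant. Let $f$ be attractive with $|Y|\le\lambda$, where $\lambda>0$, and let $p\in[1/n,1-1/n]$ maximize $\Phi_f$. Put $\varepsilon=\min(\lambda,\ln n)/(npq)$. Then*
$$\kappa\le C\big(\varepsilon^{2/3}+\varepsilon\big)+C\,\mathbf 1_{\{\lambda>3\}}\,\frac{e^\lambda}{\lambda}\,n^{-3/4}\ln^2n .$$

### 3.3 Moment Bounds for Subgraph Densities

In an attractive model, pairwise covariances control the densities of subgraphs of all sizes at once.

**Lemma 6.** *Let $\mu$ be attractive with edge probability $m$. Suppose $\mathrm{Cov}_\mu(x_i,x_j)\le\rho\,m(1-m)$ for all $i\ne j$. Then there is a random variable $R\in[0,1]$, with mean $m$ and variance at most $2\rho\,m(1-m)$, such that for every $B\subseteq E$,*
$$\mu(B\subseteq x)\le\mathbb E R^{|B|},\qquad \mu(B\subseteq x^c)\le\mathbb E(1-R)^{|B|}.$$

### 3.4 Guarantees for the Approximate Algorithm

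Integrating Lemma 5 over all noise levels gives our main result.

**Theorem 1.** *There is an absolute constant $C$ such that every attractive ERGM on $n\ge7$ nodes satisfies*
$$0\le\ln Z(f)-\mathrm{ECS}(f)\le Cn^{4/3}.$$

Combining Lemma 6 with an interpolation in the strength of the interaction gives a smaller bound for positive type.

**Theorem 2.** *Every ERGM of positive type on $n\ge7$ nodes satisfies*
$$0\le\ln Z(f)-\mathrm{ECS}(f)\le\binom n2\frac{\ln(n-2)}{n-3}+1\le n\ln n .$$

By (1), Theorem 1 is also a structural statement. Every positive, exchangeable, log-supermodular distribution $\mu$ on graphs has a $p$ with $\mathrm{KL}(G(n,p)\|\mu)\le Cn^{4/3}$.

The uniformity also justifies learning with ECS. Let $\ell(f)=f(x)-\ln Z(f)$ be the log-likelihood of an observed graph $x$.

**Corollary 1.** *Let $\mathcal F$ be any family of attractive models, and let $\hat f$ maximize $f(x)-\mathrm{ECS}(f)$ over $\mathcal F$. Then $\ell(\hat f)\ge\sup_{\mathcal F}\ell-Cn^{4/3}$. If all the models have positive type, the loss is at most $n\ln n$.*

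Indeed, throughout $\mathcal F$ the objective lies between $\ell$ and $\ell$ plus the error bound.

## 4 Case Studies

### 4.1 A Lower Bound for Positive Type

There are $N(n-2)$ unordered pairs $\{i,j\}$ of elements of $E$ that share a node. Summing over them, define the 2-star model
$$f(x)=s\sum_{\{i,j\}}(2x_i-1)(2x_j-1),\qquad s=\frac1{2(n-2)} .$$
It has positive type, and $\mathbb E_pf=\frac N2(2p-1)^2$. Pinsker's inequality gives $M(f)=N\ln2$.

Write each factor of $e^f$ as $\cosh s+(2x_i-1)(2x_j-1)\sinh s$ and expand. Every term has a non-negative sum over $x$, so $Z\ge2^N(\cosh s)^{N(n-2)}$. Since $\ln\cosh s\ge s^2/3$ for $s\le1$,
$$\ln Z-\mathrm{ECS}\ge n/24 .$$
Theorem 2 is therefore optimal up to a factor $O(\ln n)$.

### 4.2 Failure Without Attractiveness

The following is an instance of the symmetry breaking found by Chatterjee and Diaconis [2013]. Take $f=-1000N\phi_{K_3}$. Then
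$$\Phi_f(p)/N=H(p)-1000p^3\le H(0.1)<0.326,$$
because the middle expression is negative for $p\ge0.1$. The subgraphs of a balanced complete bipartite graph have no triangles, so $\ln Z\ge\lfloor n^2/4\rfloor\ln2\ge0.346N$. The error of ECS is at least $0.02N$.

## 5 Related Work

Chatterjee and Diaconis [2013] expressed the limit of $n^{-2}\ln Z$ as a variational problem over graphons. They reduced it to a scalar problem in several cases, including non-negative interaction coefficients.

For fixed features, write $K=1+n^{-2}\sum_L|\theta_L|$. Chatterjee and Dembo [2016, Theorem 1.7] bound the mean-field error by $O(K^{8/5}n^{9/5}+K^2n^{3/2})$, up to logarithms. This is informative only for $K$ below about $n^{1/8}$, and they ask for an extension to sparser models. Eldan [2018] bounds the Gaussian width of the set of gradients by $O(Kn^{3/2})$, and Augeri [2021] bounds the mean-field error by a constant times that width. These results allow all signs, but they optimize over $N$ edge probabilities and their constants depend on the features. On attractive models, Theorem 1 has a smaller exponent, uses one variable, and depends on neither $K$ nor the features.

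Eldan and Gross [2018] and Cook and Dembo [2024] describe typical graphs for fixed features in ranges of sparsity. Much finer distributional results are known for fixed dense models [Ding and Fang, 2024; Winstein, 2026; Liu *et al.*, 2026]. Our bounds address uniformity and do not replace those results.

Our proofs borrow several ideas. Lemma 2 is known [Margulis, 1974; Talagrand, 1993], and we prove it by the induction of Bobkov and Götze [1999]. Tillich and Zémor [2000] integrate such inequalities to obtain thresholds for codes. That symmetry and monotonicity force sharp thresholds is due to Friedgut and Kalai [1996], and Kudekar *et al.* [2017] applied this principle to the conditional law of a single bit. Those general threshold widths are logarithmic, whereas the spare node gives a polynomial gain for change statistics. Differentiating relative entropy along a noise semigroup is a standard device. The proof of Theorem 2 is a Hamilton–Jacobi comparison in the spirit of Newman [1986].

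## 6 Conclusions

ECS approximates the log partition function of every attractive ERGM within $O(n^{4/3})$, uniformly in the features and coefficients. For positive type, the worst-case error lies between $n/24$ and $n\ln n$. We do not know whether the exponent $4/3$ is optimal, or whether the logarithm in Theorem 2 is needed.

## A Appendix

We repeatedly use $|(\ln\sigma')'|\le1$ and the following consequence of Jensen's inequality:
$$D(r\|m)\le\ln\Big(1+\frac{(r-m)^2}{m(1-m)}\Big). \tag{3}$$

### A.1 Proof of Lemma 1

By (1), only the first inequality needs proof. Let $p$ maximize $\Phi_f$. It lies in $(0,1)$ because $H$ has infinite slope at both endpoints. Write $Np=u+\vartheta$ with $u$ an integer and $0\le\vartheta<1$. Let $R\in\{u/N,(u+1)/N\}$ be random with mean $p$. Then $N^2\,\mathrm{Var}R=\vartheta(1-\vartheta)$, while
$$N^2p(1-p)\ge\vartheta(1-\vartheta)(u+1)(N-u)\ge N\vartheta(1-\vartheta).$$
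By convexity of $\mathbb E_rf$ and (3),
$$\mathrm{ECS}(f)\ge\mathbb E\,\Phi_f(R)\ge\Phi_f(p)-N\,\mathbb E D(R\|p)\ge M(f)-1.\qquad\square$$

### A.2 Proof of Lemma 2

For a function $F$ with values in $[0,1]$, let $Q_iF(x)$ be the mean of $(F(x)-F(x'))_+^2$, where $x'$ is $x$ with coordinate $i$ resampled. Put $Q=\sum_iQ_i$ and $U(s)=s(1-s)$. We claim that
$$U(\mathbb EF)\le\mathbb E\sqrt{U(F)^2+QF}. \tag{4}$$

With one coordinate, $QF\le F^2$. Setting $w=1-F$, we get
$$\sqrt{U(F)^2+QF}+U(F)\le(1-w)\big(\sqrt{1+w^2}+w\big)\le(1-w)(1+w+w^2)\le1 .$$
Hence $\sqrt{U(F)^2+QF}\ge U(F)+QF$. The right side has mean $\mathbb EU(F)+\mathrm{Var}F=U(\mathbb EF)$.

With more coordinates, let $\bar F(x_1)$ be the average of $F$ over the others. By Minkowski's inequality, the induction hypothesis, and convexity of $F\mapsto\sqrt{Q_1F}$, the right side of (4) is at least $\mathbb E\sqrt{U(\bar F)^2+Q_1\bar F}$. The one-coordinate case now gives (4).

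Take $F=\mathbf 1_{A^c}$. Then $U(F)=0$, and $QF$ vanishes outside $\partial A$. By Russo's formula, $\mathbb E\,QF=\sigma'(t)\sum_i\mathbb P(i\text{ is pivotal})=a'(t)$. The lemma follows from (4) and Cauchy–Schwarz. $\square$

### A.3 Proof of Lemma 3

Put $Y^0(x)=Y(x\setminus S)$ and $Y^1(x)=Y(x\cup S)$, so that $Y^0\le Y\le Y^1$. Differentiation and invariance give
$$J'(r)=\tbinom{n-1}2\,\mathbb E_r(Y^1-Y^0)\ge0. \tag{5}$$

**The spare node.** For every $x$ and every pair $j$,
$$Y^0(x\cup\{j\})\le Y^1(x). \tag{6}$$
This is clear if $j\in S$ or $j=\{1,2\}$, since $Y^0$ ignores those pairs. Otherwise $j$ has an endpoint $v\notin\{1,2,n\}$. In the graph $(x\cup\{j\})\setminus S$, exchange the labels $v$ and $n$. The value of $Y$ does not change. The resulting graph has no edge at $v$, and its edges avoiding both $v$ and $n$ belong to $x$. It is therefore contained in $x\cup S$, and monotonicity gives (6).

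**One level.** Fix $z\in\mathbb R$ and set
$$a(t)=\mathbb P_{\sigma(t)}(Y^0>z),\qquad d(t)=\mathbb P_{\sigma(t)}(Y^0\le z<Y^1),\qquad \Delta_z=\int_{t_0}^{t_0+g}d(t)\,dt .$$
By (6) and Lemma 2, $a^2(1-a)^2\le d\,a'$. Let $a_0=a(t_0+g/2)$ and $a_1=a(t_0+g)$. If $0<a_0\le a_1<1$, Cauchy–Schwarz on $[t_0+g/2,\,t_0+g]$ gives
$$\frac{g^2}4\le\Delta_z\int_{a_0}^{a_1}\frac{ds}{s^2(1-s)^2}\le\Delta_z\Big(\frac2{a_0}+\frac2{1-a_1}\Big)\le\frac{2\Delta_z}{a_0(1-a_1)} .$$
Thus $a_0(1-a_1)\le8\Delta_z/g^2$, which also holds trivially if $a_0=0$ or $a_1=1$.

For $t\in[t_0,t_0+g/2]$ we have $\mathbb P_r(Y>z)\le\mathbb P_{\sigma(t)}(Y^1>z)\le a_0+d(t)$. Averaging over $t$ gives $\mathbb P_r(Y>z)\le a_0+2\Delta_z/g$. Also $\mathbb P_{r'}(Y\le z)\le1-a_1$. Since $g\le1/2$,
$$\mathbb P_r(Y>z)\,\mathbb P_{r'}(Y\le z)\le9\Delta_z/g^2 .$$

**All levels.** Integrate over $z$. For independent $x\sim G(n,r)$ and $x'\sim G(n,r')$,
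$$\mathbb E\big(Y(x)-Y(x')\big)_+\le\frac9{g^2}\int_{t_0}^{t_0+g}\mathbb E_{\sigma(t)}(Y^1-Y^0)\,dt\le\frac{9e^{1/2}\,\big(J(r')-J(r)\big)}{g^2\binom{n-1}2\,r(1-r)} .$$
The last step uses (5) and $\sigma'(t)\ge e^{-1/2}r(1-r)$. Jensen's inequality in $x'$, or in $x$, gives the two claimed bounds. $\square$

### A.4 Proof of Lemma 4

As in A.1, $p$ is interior, and $\Phi_f'(p)=0$ gives $\bar Y(p)=y$. Define
$$\tilde f(x)=f(x)-\mathbb E_pf-y(|x|-pN),\qquad\varphi(r)=\mathbb E_r\tilde f/N .$$
Then $\varphi$ is convex, $\varphi'=\bar Y-y$, and $\varphi(p)=\varphi'(p)=0$. Since $\Phi_f(r)-\Phi_f(p)=N(\varphi(r)-D(r\|p))$,
$$0\le\varphi(r)\le D(r\|p)\qquad(0\le r\le1). \tag{7}$$

(a) At $r=\sigma(y+2g)$, the upper bound in (7) reads
$$\int_y^{y+2g}\big(\bar Y(\sigma(t))-y\big)\sigma'(t)\,dt\le\int_y^{y+2g}(t-y)\sigma'(t)\,dt .$$
The left side is at least $g\,(\bar Y(\sigma(y+g))-y)\min\sigma'$, and the right side is at most $2g^2\max\sigma'$. On this interval $\max\sigma'/\min\sigma'\le e^{2g}<3$. This proves the bound at $y+g$. The bound at $y-g$ follows by complementation.

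(b) By convexity and (7), $(1-r)\varphi'(r)\le\varphi(1)-\varphi(r)\le\ln(1/p)$.

(c) The functions
$$b_1(B)=\mathbb E_r[\tilde f(x\cup B)-\tilde f(x)],\qquad b_0(B)=\mathbb E_r[\tilde f(x\setminus B)-\tilde f(x)]$$
are invariant and supermodular. By (F3) and (7),
$$(1-r)\varphi'(r)\le\frac{b_1(S)}{n-1}\le\varphi(1)-\varphi(r)\le\ln\frac1p,$$
$$-r\varphi'(r)\le\frac{b_0(S)}{n-1}\le\varphi(0)-\varphi(r)\le\ln\frac1q .$$
Now use $J(r)-(n-1)y=b_1(S)-b_0(S)$. $\square$

### A.5 Proof of Lemma 5

Complementation preserves $\kappa$, so assume $p\le1/2$. Then $-\ln n\le y\le0$, and $|y|\le\lambda$ because $y=\mathbb E_pY$.

Put $k(z)=pe^{-z}+qe^z$, so that $k(y)=1$ and $k''=k$. Let $T(z)=\mathbb E_p(Y-z)_+$ for $z\ge y$, and $T(z)=\mathbb E_p(z-Y)_+$ for $z<y$. Taylor's formula gives
$$\kappa=\int_{\mathbb R}k(z)T(z)\,dz .$$
On each side of $y$, the function $T$ is convex, 1-Lipschitz, and non-increasing in $|z-y|$. It vanishes for $|z|\ge\lambda$.

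By Lemma 4(a),(c) and the trivial bound $|J|\le(n-1)\lambda$,
$$J\big(\sigma(y+\tfrac12)\big)-J\big(\sigma(y-\tfrac12)\big)\le(n-1)\min\Big\{2\lambda,\ 6+\ln\frac1{pq}\Big\}.$$
Apply Lemma 3 with $g=s/6$ and $t_0\in\{y,\,y-g\}$. Together with Lemma 4(a), this yields
$$T(y\pm s)\le C\varepsilon/s^2\qquad(0<s\le3). \tag{8}$$
We split the integral into four ranges.

**The range $|z-y|\le3$.** Here $k\le e^3$. Let $s_0=\min(3,\varepsilon^{1/3})$. Use (8) for $s\ge s_0$, and $T(y\pm s)\le s_0+C\varepsilon/s_0^2$ for $s<s_0$. The contribution is at most $C(s_0^2+\varepsilon/s_0)\le C(\varepsilon^{2/3}+\varepsilon)$.

**The range $y+3\le z\le3$.** Here $T\le C\varepsilon$, and the integral of $k$ is at most $1+e^3$. The contribution is at most $C\varepsilon$.

**The range $z\le y-3$.** Here $k(z)\le2pe^{|z|}$ and $pT(z)\le Cp\varepsilon\le Cn^{-1}\ln n$.

**The range $z\ge3$.** Here $k(z)\le e^z$, and we claim that $T(z)\le T(3)\le Cn^{-3/4}\ln n$. If $p\ge n^{-1/4}$, this follows from $T(3)\le T(y+3)\le C\varepsilon$.

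Otherwise take $r=n^{-1/4}$ and $g=1/2$ in Lemma 3, so that $p<r<r'\le2r$. For large $n$, Lemma 4(b) gives
$$\bar Y(r')\le\ln\frac1q+\frac{r'}{1-r'}\ln\frac1p\le3 .$$
Lemma 4(b),(c) and $\bar Y(r)\ge y$ give $J(r')-J(r)\le Cn\ln n$. Therefore
$$T(3)\le\mathbb E_r\big(Y-\bar Y(r')\big)_+\le Cn^{-3/4}\ln n,$$
as claimed.

**Summing the last two ranges.** On them $|z|\ge3$ and $kT\le\eta e^{|z|}$, where $\eta=Cn^{-3/4}\ln n$. They contribute nothing if $\lambda\le3$, and at most $2\eta e^\lambda$ in general. This suffices when $\lambda\le4\ln n$.

If $\lambda>4\ln n$, then $\pm\lambda/2$ lie in these two ranges. Convexity gives $T(\pm s)\le2T(\pm\lambda/2)(\lambda-s)/\lambda$ for $\lambda/2\le s\le\lambda$. The contribution is then at most
$$2\eta\big(e^{\lambda/2}+2e^\lambda/\lambda\big)\le C\eta\,e^\lambda/\lambda.\qquad\square$$

### A.6 Proof of Lemma 6

We may assume $\rho\le1$. Put $m'=(1-\rho)m$. For $j\ne i$,
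$$\mu(x_j=1\mid x_i=0)=m-\frac{\mathrm{Cov}_\mu(x_i,x_j)}{1-m}\ge m'.$$
Order the $s$ elements of $B$, and split the event $B\not\subseteq x$ according to the first absent element. Conditioning on its absence and applying (F1) gives
$$1-\mu(B\subseteq x)\ge(1-m)\sum_{l=0}^{s-1}(m')^l=1-\mathbb ER_1^s .$$
Here $R_1$ equals $m'$ with probability $(1-m)/(1-m')$, and $1$ otherwise. It has mean $m$ and variance $\rho\,m(1-m)$. Complementation gives a variable $R_0\in[0,1]$ with the same mean and variance, such that $\mu(B\subseteq x^c)\le\mathbb E(1-R_0)^s$.

Let $c(z)=\max_{l\in\{0,1\}}\mathbb E(R_l-z)_+$. This function is convex, equals $m-z$ for $z\le0$, and vanishes for $z\ge1$. Its distributional second derivative is therefore the law of a variable $R\in[0,1]$ with mean $m$ and $\mathbb E(R-z)_+=c(z)$.

For any variable $X\in[0,1]$ with mean $m$ and any smooth $w$,
$$\mathbb Ew(X)-w(m)=\int_0^1w''(z)\big[\mathbb E(X-z)_+-(m-z)_+\big]\,dz,$$
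and the bracket is non-negative. The bracket for $R$ is the maximum of those for $R_0$ and $R_1$, so it lies between each of them and their sum. Hence $\mathbb Ew(R)\ge\mathbb Ew(R_l)$ for convex $w$, and $\mathrm{Var}R\le\mathrm{Var}R_0+\mathrm{Var}R_1$. $\square$

### A.7 Proof of Theorem 1

Normalize so that $Z(f)=1$ and $f=\ln\mu$. By Lemma 1, it suffices to prove $M(f)\ge-Cn^{4/3}$. By (F3),
$$M(f)\ge\max\{f(\emptyset),f(E)\}=\max f\ge-N\ln2 .$$
So we may assume that $n$ is large.

**Step 1: a crude lower bound on $\mu$.** If $\mu(\emptyset)+\mu(E)\ge1/2$, then $M(f)\ge-\ln4$ and we are done. Otherwise some $x_0\notin\{\emptyset,E\}$ has $f(x_0)\ge-N$.

For any distinct $i,j\in E$, some relabeling of $x_0$ contains $i$ but not $j$. To see this, consider the graph on $E$ that joins intersecting pairs and the graph that joins disjoint pairs. Both are connected, so each has an edge from $x_0$ to $x_0^c$. Relabelings act transitively on the directed edges of each graph.

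Thus $\{i\}$ is an intersection of at most $N$ relabelings of $x_0$. Since $f\le0$, supermodularity makes $-f$ subadditive under both unions and intersections. It follows that $-f(\{i\})\le N^2$, and then that $\mu(x)\ge e^{-N^3}$ for all $x$.

**Step 2: adding noise.** Starting from $\mu$, flip each pair independently at rate 1 for time $\tau$. With $\delta=(1-e^{-2\tau})/2$, the resulting law is
$$\mu_\tau(x)=\sum_{x'}\mu(x')\,\delta^{|x\triangle x'|}(1-\delta)^{N-|x\triangle x'|}.$$
The summand is log-supermodular in $(x,x')$, so $f_\tau=\ln\mu_\tau$ is attractive by (F2). Its change statistic is bounded in absolute value by
$$\lambda=\ln\frac{1-\delta}\delta=\ln\coth\tau .$$
By Lemma 4, every maximizer of $\Phi_{f_\tau}$ lies in $[\delta,1-\delta]$.

Let $M_\tau=M(f_\tau)$. It is locally Lipschitz on $(0,\infty)$ and tends to $0$ as $\tau\to\infty$. The forward equation gives
$$\partial_\tau f_\tau(x)=\sum_{i\in E}\Big(\frac{\mu_\tau(x\triangle\{i\})}{\mu_\tau(x)}-1\Big).$$
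The ratio is $e^{-Y_i}$ if $i\in x$ and $e^{Y_i}$ otherwise, and $Y_i$ does not depend on $x_i$. So wherever $M_\tau$ is differentiable, and for any maximizer $p$,
$$\frac{dM_\tau}{d\tau}=\mathbb E_p\,\partial_\tau f_\tau=N\kappa, \tag{9}$$
where $\kappa$ is defined by (2) for $f_\tau$.

**Step 3: integration.** Let $\tau_0=e^{-N^3}/N$. Let $\tau_1$ be the largest $\tau\ge\tau_0$ at which $\Phi_{f_\tau}$ has a maximizer outside $(1/n,1-1/n)$. The set of such times is closed and bounded. If it is empty, put $\tau_1=\tau_0$.

Lemma 5 applies for $\tau>\tau_1$. There $pq\ge\frac12\max(\delta,1/n)$, so
$$\varepsilon\le2\min\{\lambda/(n\delta),\ \ln n\}.$$
The ratio $\lambda/\delta$ is $O(\tau^{-1}\ln(1/\tau))$ as $\tau\to0$ and $O(e^{-2\tau})$ as $\tau\to\infty$. Hence
$$\int_{\tau_1}^\infty\varepsilon^{2/3}\,d\tau\le Cn^{-2/3},\qquad \int_{\tau_1}^\infty\varepsilon\,d\tau\le\frac{2\ln n}n+\frac2n\int_{1/n}^\infty\frac\lambda\delta\,d\tau\le\frac{C\ln^2n}n .$$
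For $\lambda>3$ we have $|d\tau/d\lambda|\le2e^{-\lambda}$, and $\lambda\le2N^3$ for $\tau\ge\tau_0$. The last term of Lemma 5 therefore integrates to at most
$$Cn^{-3/4}\ln^2n\int_3^{2N^3}\frac{d\lambda}\lambda\le Cn^{-3/4}\ln^3n .$$
All three bounds are $O(n^{-2/3})$, so (9) gives
$$M_{\tau_1}\ge-Cn^{4/3}. \tag{10}$$

**Step 4: removing the remaining noise.** If $\tau_1=\tau_0$, Step 1 gives $\mu_{\tau_0}\le\mu+N\tau_0\le2\mu$. Then $M(f)\ge M_{\tau_0}-\ln2$, and we are done.

Otherwise, after complementing if necessary, there is a maximizer $p\le1/n$ at time $\tau_1$. In particular $\delta\le1/n$. Apply (1) to $f_{\tau_1}(x)-2|x|$:
$$\ln\sum_x\mu_{\tau_1}(x)e^{-2|x|}\ge M_{\tau_1}-2pN\ge M_{\tau_1}-n .$$
When we average over the noise, a pair that was initially present contributes a factor $(1-\delta)e^{-2}+\delta\le e^{-1}$. An absent pair contributes at most 1. With (10), this gives
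$$\Xi:=\ln\sum_x\mu(x)e^{-|x|}\ge-Cn^{4/3}.$$

The distribution $\mu'(x)=\mu(x)e^{-|x|-\Xi}$ is attractive. Let $m$ be its edge probability. From $0\le\mathrm{KL}(\mu'\|\mu)=-Nm-\Xi$ we get $Nm\le-\Xi$, so $m\le1/2$ for large $n$. By (F1), $\mu'(\emptyset)\ge(1-m)^N\ge e^{-2Nm}$. Therefore
$$M(f)\ge\ln\mu(\emptyset)=\Xi+\ln\mu'(\emptyset)\ge3\Xi\ge-Cn^{4/3}.\qquad\square$$

### A.8 Proof of Theorem 2

Take $p,q,y,\tilde f,\varphi$ as in A.4. Then $\tilde f$ has positive type, and $\ln Z(f)-M(f)=\ln\mathbb E_pe^{\tilde f}$. For $0\le t<1$ and $h\in\mathbb R$, define
$$W(t,h)=\frac1N\ln\mathbb E_pe^{t\tilde f(x)+h|x|}-(1-t)\ln\big(q+pe^{h/(1-t)}\big),\qquad V(t)=\sup_hW(t,h).$$
Clearly $V(0)=0$.

As $h\to+\infty$, $W(t,h)$ tends to $t(\varphi(1)+\ln p)$. As $h\to-\infty$, it tends to $t(\varphi(0)+\ln q)$. Both limits are at most $0$ by (7), while $W(t,0)\ge0$ by Jensen's inequality. So the supremum is attained.

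Let $\nu$ be the attractive distribution proportional to $\mathbb P_p(x)\,e^{t\tilde f(x)+h|x|}$, and put $m=\sigma(y+h/(1-t))$. Direct differentiation gives
$$\partial_tW=\frac{\mathbb E_\nu\tilde f}N-D(m\|p),\qquad \partial_hW=\frac{\mathbb E_\nu|x|}N-m,\qquad \partial_h^2W=\frac{\mathrm{Var}_\nu|x|}N-\frac{m(1-m)}{1-t}.$$
Since $\partial_tW$ is bounded, $V$ is Lipschitz. For almost every $t$, $V'(t)$ equals $\partial_tW$ at a maximizing $h$.

At such an $h$, we have $\partial_hW=0$ and $\partial_h^2W\le0$. So $\nu$ has edge probability $m$, and for each $i$,
$$\sum_{j\ne i}\mathrm{Cov}_\nu(x_i,x_j)\le\frac t{1-t}\,m(1-m).$$
The terms are non-negative by (F1). By invariance, they are constant on the $2(n-2)$ pairs that meet $i$, and on the $\binom{n-2}2\ge2(n-2)$ pairs disjoint from $i$. Lemma 6 therefore applies with
$$2\rho=\frac t{(1-t)(n-2)} .$$

Let $R$ be the variable it provides. Since $\tilde f$ has positive type and $\mathbb ER=m$, Lemma 6 and (7) give
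$$\frac{\mathbb E_\nu\tilde f}N\le\mathbb E\varphi(R)\le\mathbb ED(R\|p)=D(m\|p)+\mathbb ED(R\|m).$$
By (3) and Jensen's inequality, $V'(t)\le\ln(1+2\rho)$. Using $W(t,0)\le V(t)$ and letting $t\uparrow1$,
$$\frac{\ln Z(f)-M(f)}N\le\int_0^1\ln\Big(1+\frac t{(1-t)(n-2)}\Big)dt=\frac{\ln(n-2)}{n-3}.$$
Lemma 1 gives the first upper bound. The second follows from $N/(n-3)\le3n/4$ for $n\ge7$. $\square$
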